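\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\bmu}{\bar\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Outer Bound for Gaussian Source Broadcast, and the $K$-User Region in the Limit of Strong Bandwidth Compression and Widely Separated SNRs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Li and Li showed that, for a Gaussian source sent over a $K$-user Gaussian broadcast channel with bandwidth compression, the outer bound of Tian, Diggavi and Shamai says no more than the point-to-point bounds. We prove a different outer bound, valid for every $K$, power $P$ and bandwidth factor $b$. Together with a new hybrid code, it determines the whole $K$-dimensional region of SNR penalties in the limit where all signal-to-noise ratios and all ratios of consecutive noise variances tend to infinity and $b\log^2(N_1/N_K)\to0$. In this limit the least penalty common to all users is the factor $c_K$ given by $c_1=1$, $c_{K+1}=e^{c_K/e}$, whereas separate coding pays the factor $K$. For two users with arbitrary fixed noise variances, the bound determines the whole region as $b\to0$ with $P^b\to\infty$, and an arc of the high-SNR boundary for each fixed $b<1$. The region at fixed parameters remains open.
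\end{abstract}

\section{Introduction and Preliminaries}

Tian \emph{et al.} \cite{tian} gave an outer bound on the distortions achievable when one Gaussian source is broadcast to $K$ users, extending the two-user bound of Reznic \emph{et al.} \cite{reznic}. Yu \emph{et al.} \cite{yu} then proved that under bandwidth compression this bound coincides with the trivial one, which treats each user as if it were alone. Converse methods for general sources and channels were developed in \cite{khezeli,yu2}, but we know of no published bound that improves on the trivial one in the present setting. On the achievability side, hybrid digital-analog codes for two users were given by Mittal and Phamdo \cite{mittal} and improved with dirty-paper coding in \cite{ppr,wilson}. Robust coding at vanishing bandwidth was studied in \cite{baniasadi}.

In this correspondence we prove an explicit outer bound for any number of users, and show that it is tight in certain limits. The main one is strong compression with high and widely separated SNRs. There we find the entire region for every $K$, and hence the exact amount by which the trivial bound is wrong. For two users we need no separation of the noise variances.

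The converse uses no auxiliary noisy copy of the source. It constructs one convex potential for each pair of consecutive users, and controls it along a heat flow. Heat-flow monotonicity is a standard route to sharp inequalities \cite{bcct}, and it is combined with Legendre duality and the Brascamp--Lieb variance inequality in \cite{cgnt}. The fixed-point equation satisfied by our potential is akin to that of the Augustin mean \cite{nakiboglu}.

Section II contains the outer bound, the $K$-user region and the two-user results, in this order. Section III discusses them and lists what is left open.

\subsection*{Preliminaries}

Logarithms are natural. We write $\gamma$ for the standard Gaussian measure in any dimension, $h$ for differential entropy, $J$ for the trace of the Fisher information, $\KL$ for relative entropy (averaged over any conditioning), and ${}^*$ for the Legendre transform. Also $\mmse(S|Y)=\E|S-\E[S|Y]|^2$. A function $\Psi$ is $\eta$-convex if $\Psi-\frac\eta2|\cdot|^2$ is convex, and uniformly convex if this holds for some $\eta>0$.

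\begin{lem}[Brascamp--Lieb inequality \cite{bl}]\label{lem:bl}
Let $Q$ have density $e^{-V}$, with $V\in C^2$ and $\nabla^2V\succ0$. Every $C^1$ function $g$ of finite variance satisfies
$\Var_Q(g)\le\E_Q[\nabla g^T(\nabla^2V)^{-1}\nabla g]$.
\end{lem}

For a finite $\eta$-convex $\Psi$ with $\eta>0$, put
\[
A_\Psi(\xi)=\log\int e^{\ip\xi s-\Psi(s)}d\gamma(s),\qquad C_\Psi=A_\Psi^*-\tfrac12|\cdot|^2,
\]
and let $Q_\xi$ be the law proportional to $e^{\ip\xi s-\Psi(s)}\gamma(ds)$. Its mean is $\nabla A_\Psi(\xi)$ and its covariance is $\Sigma=\nabla^2A_\Psi(\xi)$. Lemma \ref{lem:bl}, after smoothing $\Psi$ if necessary, gives $\Sigma\preceq(1+\eta)^{-1}I$. Hence $C_\Psi$ is $\eta$-convex. By the Gibbs variational principle, every law $Q$ with mean $z$ satisfies
\begin{equation}\label{gibbs}
C_\Psi(z)\le\KL(Q\|N(z,I))+\E_Q\Psi,
\end{equation}
with equality for the laws $Q_\xi$. Writing $\frac12|z|^2=\max_M\{\ip zM-\frac12|M|^2\}$ gives, for $\mu>0$,
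\begin{equation}\label{dual}
(\mu C_\Psi)^*(v)=\mu\max_\xi\left\{A_\Psi(\xi)-\tfrac12|\xi-v/\mu|^2\right\}.
\end{equation}
The objective is strongly concave. Its maximizer solves $v=\mu(\xi-\nabla A_\Psi(\xi))$ and is a smooth Lipschitz function of $v$. Consequently \eqref{dual} has gradient $\nabla A_\Psi(\xi)$ and bounded Hessian $\mu^{-1}\Sigma(I-\Sigma)^{-1}$.

\section{Main Results}

The source is $S\sim N(0,I_m)$. An encoder maps it to $X\in\R^n$ with $\E|X|^2\le nP$. User $k$ sees $Y_k=X+Z_k$, where $Z_k\sim N(0,N_kI_n)$ and $N_1>\dots>N_K>0$. A tuple $(D_1,\dots,D_K)$ is achievable at bandwidth factor $b$ if, for every $\epsilon>0$ and all large $m$, some code with $n\le bm$ has $\mmse(S|Y_k)\le m(D_k+\epsilon)$ for all $k$. Put $\Delta N_k=N_k-N_{k+1}$, with $N_{K+1}=0$. We may assume that $Y_k$ is $Y_{k+1}$ plus independent noise of variance $\Delta N_k$. The trivial outer bound is
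\[
D_k\ge D_k^*=\left(\frac{N_k}{P+N_k}\right)^b,\qquad k=1,\dots,K.
\]
By \cite[Cor. 1]{yu}, for $b<1$ the bound of \cite[Thm. 2]{tian} is equivalent to these inequalities.

Throughout, $\lambda=(\lambda_1,\dots,\lambda_K)$ is a vector of positive weights with sum one. Let $\Lambda_k=\sum_{j\ge k}\lambda_j$ and $\bar N=\sum_k\lambda_kN_k$. For $0\le\delta<N_K$ define
\begin{equation}\label{neff}
\mathcal N_\delta=\frac{\bar N}{\bar N-\delta}\left(\frac{N_K-\delta}{\lambda_K}\right)^{\lambda_K}\prod_{k<K}\left(\frac{\Delta N_k}{\Lambda_k}\right)^{\lambda_k}.
\end{equation}
In particular $\mathcal N_0=\prod_{k=1}^K(\Delta N_k/\Lambda_k)^{\lambda_k}$.

\begin{thm}\label{thm:outer}
For any $K$, $b$ and $P$, every achievable tuple satisfies, for all $\lambda$ and $0\le\delta<N_K$,
\begin{equation}\label{outer}
\sum_{k=1}^K\lambda_kD_k\ge\left(\frac{\mathcal N_\delta}{P+N_1}\right)^b.
\end{equation}
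\end{thm}

\begin{rem}\label{rem:two}
If $K=2$ and $\lambda_2\Delta N_1\le N_2$, the choice $\delta=N_2-\lambda_2\Delta N_1$ gives $\mathcal N_\delta=\bar N$. For $b<1$ we have $\bar N^b>\lambda_1N_1^b+\lambda_2N_2^b$, so \eqref{outer} excludes $(D_1^*,D_2^*)$ once $P$ is large enough. For example, with $b=1/2$, $P=1000$, $N_1=3$ and $N_2=1$, it gives $D_1+D_2\ge0.0893$, while $D_1^*+D_2^*<0.0863$.
\end{rem}

The proof rests on the next lemma, which passes a convex potential from one user to the next stronger user. The factor $\Lambda_k$ in \eqref{neff} comes from its term $\mu\log\mu$.

\begin{lem}\label{lem:key}
Let $0<\mu<1$, $\bmu=1-\mu$ and $\tau,\epsilon>0$. Let $Y\in\R^n$ be a square-integrable vector plus independent white Gaussian noise of positive variance, and let $Y'$ be $Y$ plus independent $N(0,\tau I)$ noise. Let $\Psi:\R^d\to\R$ be smooth and uniformly convex, and let $f:\R^n\to\R^d$ be bounded with bounded derivatives of all orders. Then there are $\eta\in(0,\epsilon]$ and a smooth convex $\psi$ on $\R^{d+n}$ such that, with
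\begin{equation}\label{phi}
\hat\Psi(s,s')=\Psi(s)+\tfrac\eta2|s'|^2,\qquad \Phi=\hat\Psi+\tfrac\bmu\mu\psi,
\end{equation}
we have $\int e^{\psi-\hat\Psi}d\gamma=1$ and
\begin{align}
\E(\mu C_\Phi)^*\big(\E[f(Y')|Y],0\big)\le{}&\E\big(C_\Psi+\tfrac\bmu2|\cdot|^2\big)^*(f(Y'))+h(Y')-\mu h(Y)\nonumber\\
&-\tfrac{n\bmu}2\log(2\pi e\tau)+\tfrac{n\mu}2\log\mu+\epsilon.\label{key}
\end{align}
\end{lem}

\begin{IEEEproof}
Let $Y_t=Y+W_t$, where $W$ is an independent Brownian motion, and take $Y'=Y_\tau$. We will choose first a small $\sigma\in(0,\tau)$ and then a small $\eta$. For $0\le t\le t_0=\tau-\sigma$ put
\[
a_t=\frac1{\tau-t}-\frac1\tau,\qquad F_t(y)=\big(\E f(y+W_{\tau-t}),\ \bmu\sqrt{a_t}\,y\big).
\]
Let $\mathcal K$ be the set of finite convex $\psi$ with $\int e^{\psi-\hat\Psi}d\gamma\le1$. With $\Phi$ as in \eqref{phi}, define
\[
\mathcal D(\psi,t)=\E(\mu C_\Phi)^*(F_t(Y_t)).
\]
The left side of \eqref{key} is $\mathcal D(\psi,0)$.

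\textbf{Step 1} (existence of minimizers). We claim that $\mathcal D(\psi,t)-H(t)$ attains its minimum over $\mathcal K\times I$, for any continuous $H$ and any nonempty compact $I\subseteq[0,t_0]$.

A convex function is at most its average over a surrounding ball. By Jensen's inequality, the members of $\mathcal K$ are therefore bounded above on compact sets, uniformly in $\psi$. Let $B$ be the unit ball. Taking $\xi=0$ in \eqref{dual} gives
\begin{equation}\label{low}
(\mu C_\Phi)^*(v)\ge\mu\log\int_Be^{-\hat\Psi}d\gamma-\bmu\sup_B\psi-\frac{|v|^2}{2\mu}.
\end{equation}
Thus $\sup_B\psi$ is bounded below along a minimizing sequence. By convexity the sequence is locally uniformly bounded, so a subsequence of $(\psi,t)$ converges, locally uniformly in its first component.

By Fatou's lemma the limit lies in $\mathcal K$ and each $A_\Phi(\xi)$ is lower semicontinuous along the subsequence. So is \eqref{dual}, being a supremum. A further use of Fatou's lemma, with the integrable lower bound from \eqref{low}, proves the claim.

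\textbf{Step 2} (the fixed-point equation). Let $\psi$ minimize $\mathcal D(\cdot,t)$. Increasing $\psi$ by a constant lowers $\mathcal D$, so $w=e^{\psi-\hat\Psi}\gamma$ is a probability measure. Let $\xi(y)$ be the maximizer in \eqref{dual} for $\Phi$ at $v=F_t(y)$. Given $Y_t$, draw $U$ from $Q_{\xi(Y_t)}$, independently of everything else. Then $P_U=e^{-\Phi}Z\gamma$, where
\[
Z(u)=\E\exp\{\ip{\xi(Y_t)}u-A_\Phi(\xi(Y_t))\}.
\]
This Laplace transform is log-convex and finite almost everywhere, hence finite and smooth everywhere. The density of $P_U$ with respect to $w$ is $\varrho=Ze^{-\psi/\mu}$.

For $0<\alpha\le\frac12$ let
\[
\psi_\alpha=\log\big((1-\alpha)e^\psi+\alpha Z^\mu\big)=\psi+\log(1-\alpha+\alpha\varrho^\mu).
\]
It is convex, and it belongs to $\mathcal K$ because $\int\varrho^\mu dw\le1$. Replacing $\psi$ by $\psi_\alpha$ multiplies $e^{-\Phi}$ by $r_\alpha=(1-\alpha+\alpha\varrho^\mu)^{-\bmu/\mu}$. The new objective in \eqref{dual} exceeds the old one by at most $O(\alpha)$ and converges to it pointwise. By strong concavity, the new maximizer $\xi_\alpha(y)$ tends to $\xi(y)$. Evaluating both objectives at $\xi_\alpha$ and using $\log x\le x-1$, we get
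\[
0\le\frac{\mathcal D(\psi_\alpha,t)-\mathcal D(\psi,t)}\alpha\le\mu\,\E\int\frac{r_\alpha-1}\alpha\,dQ_{\xi_\alpha(Y_t)}.
\]
The integrand is bounded above and tends to $\frac\bmu\mu(1-\varrho^\mu)$. The densities of $Q_{\xi_\alpha}$ converge pointwise. Fatou's lemma gives $\int\varrho^{1+\mu}dw\le1$, and so $\varrho=1$ by strict Jensen. Therefore $P_U=w$ and $\psi=\mu\log Z$. Writing $\xi=\xi(Y_t)$ and differentiating,
\begin{equation}\label{fixed}
\nabla\psi(u)=\mu\E[\xi|U=u],\qquad\nabla^2\Phi(u)\succeq\bmu\,\Cov(\xi|U=u).
\end{equation}

\textbf{Step 3} (a variance estimate). Keep the setting of Step 2. Let $\Pi v=\E[\E[v|U]\,|\,Y_t]$, a self-adjoint operator on $L^2(Y_t)$ with $0\preceq\Pi\preceq I$. In Steps 3 and 4, $(\cdot,\cdot)$ and $\|\cdot\|$ denote the $L^2$ inner product and norm. Let $\rho$ be minus the gradient of the log-density of $Y_t$, evaluated at $Y_t$. Let $\Sigma$ be the covariance of $Q_{\xi(Y_t)}$, and put
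\[
\Xi=\sum_{i=1}^n\E\big[\partial_i\xi^T(\Sigma-\Sigma^2)\partial_i\xi\big].
\]
We claim that for every $c>0$,
\begin{equation}\label{cr}
2c\,(\rho,\Pi Y_t)\le\mmse(Y_t|U)+c^2\Xi/\bmu.
\end{equation}

Take a bounded scalar function $\chi$ of $Y_t$, and set $\vartheta(u)=\E[\chi|U=u]$ and $\varsigma(u)=\Var(\chi|U=u)$. Then $\nabla\vartheta(u)=\Cov(\chi,\xi|U=u)$. By Cauchy--Schwarz and \eqref{fixed}, all vectors $p,z$ satisfy
\[
2\ip{\nabla\vartheta+p}z\le\varsigma/\bmu+|p|^2+z^T(I+\nabla^2\Phi)z.
\]
Maximizing over $z$ and applying Lemma \ref{lem:bl} to $Q=Q_{\xi(y)}$ gives
\[
\Var_Q(\vartheta+\ip pU)\le\E_Q\varsigma/\bmu+|p|^2.
\]
For any vector $q$, the left side is at least $2\Cov_Q(\vartheta+\ip pU,\ip qU)-q^T\Sigma q$. With $p=\Sigma q$ this yields
\[
2\Cov_Q(\vartheta,\ip qU)\le\E_Q\varsigma/\bmu+q^T(\Sigma-\Sigma^2)q.
\]
Choose $q=(c/\bmu)\partial_i\xi(y)$. The covariance on the left is then $(c/\bmu)\partial_i(\Pi\chi)(y)$. The function $\Pi\chi$ is bounded and Lipschitz, so averaging over $y$ and integrating by parts gives
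\[
2c\,(\rho_i,\Pi\chi)\le\mmse(\chi|U)+(c^2/\bmu)\,\E\big[\partial_i\xi^T(\Sigma-\Sigma^2)\partial_i\xi\big].
\]
Let $\chi$ tend in $L^2$ to the $i$th coordinate of $Y_t$, and sum over $i$. This proves \eqref{cr}.

\textbf{Step 4} (the time derivative). Suppose also that $t>0$, and write $a=a_t$ and $\dot a=(\tau-t)^{-2}$. Let $M=\E[U|Y_t]=\xi-F_t(Y_t)/\mu$. Denote by $M'$ and $\xi'$ the last $n$ coordinates of $M$ and $\xi$, and put $\zeta=\mu\xi'/\sqrt a$. Thus $M'=(\sqrt a/\mu)(\zeta-\bmu Y_t)$.

The first block of $F_t(Y_t)$ is a martingale, and $\partial_iF_t=\mu(I-\Sigma)\partial_i\xi$. It\^o's formula, with $\psi$ held fixed, therefore gives
\begin{equation}\label{ito}
2\partial_t\mathcal D=\mu\Xi+\frac{\bmu\dot a}\mu\big[(\zeta,Y_t)-\bmu\|Y_t\|^2\big].
\end{equation}
Integration by parts under $Q_\xi$ shows that $\E[U+\nabla\Phi(U)|Y_t]=\xi$. By \eqref{fixed}, the last block of this identity is $(1+\eta)M'+\bmu\Pi\xi'=\xi'$. Equivalently, $G\zeta=(1+\eta)Y_t$, where $G=\Pi+(\eta/\bmu)I\succ0$. Hence, for every $v\in L^2$,
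\[
(\zeta,Y_t)\ge(Y_t,G^{-1}Y_t)\ge2(Y_t,v)-(v,Gv).
\]
Take $v=Y_t+c\rho$ with $c=\mu(\tau-t)$. We have $(Y_t,\rho)=n$, $(\rho,\Pi\rho)\le J(Y_t)$ and $\|Y_t\|^2-(Y_t,\Pi Y_t)=\mmse(Y_t|U)$. With \eqref{cr}, these give
\[
(\zeta,Y_t)\ge\|Y_t\|^2+2cn-c^2\Xi/\bmu-c^2J(Y_t)-(\eta/\bmu)\|v\|^2.
\]
Since $\dot ac^2=\mu^2$, the terms in $\Xi$ cancel in \eqref{ito}, leaving
\begin{equation}\label{der}
2\partial_t\mathcal D\ge\bmu\left[\dot a\|Y_t\|^2+\frac{2n}{\tau-t}-\mu J(Y_t)\right]-\frac{\eta\dot a}\mu\|v\|^2.
\end{equation}
The vector $v$ depends on neither $\psi$ nor $\eta$, and $\dot a\|v\|^2$ is bounded on $[0,t_0]$. Choose $\eta\le\epsilon$ so that $\eta\dot a\|v\|^2/\mu<\epsilon/\tau$ on this interval. Define
\[
H(t)=\frac\bmu2\left[a_t\|Y_t\|^2+n\log\frac\tau{\tau-t}+\frac{nt}\tau\right]-\mu\bmu\,[h(Y_t)-h(Y)]-\frac{\epsilon t}{2\tau}.
\]
By de Bruijn's identity, \eqref{der} implies $\partial_t\mathcal D>H'(t)$. So a minimizer of $\mathcal D-H$ over $\mathcal K\times[0,t_0]$ cannot have $t>0$. As $H(0)=0$,
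\begin{equation}\label{mono}
\min_\psi\mathcal D(\psi,0)\le\min_\psi\mathcal D(\psi,t_0)-H(t_0).
\end{equation}

\textbf{Step 5} (the end of the flow). Take the minimizer at $t=t_0$. Write $U=(V,T)\in\R^d\times\R^n$, $\tilde Y=Y_{t_0}$ and $a=a_{t_0}$. Use equality in \eqref{gibbs}, the identity $\mu\Phi=\hat\Psi+\bmu(\psi-\hat\Psi)$, and $P_U=w$. They give
\[
\mathcal D=\E\ip U{F_{t_0}(\tilde Y)}-\E\hat\Psi(U)-\bmu\,\KL(P_U\|\gamma)-\mu\,\KL(P_{U|\tilde Y}\|N(M,I)).
\]
All terms are finite, because \eqref{dual} has at most quadratic growth and $\psi$ has an affine minorant. Drop $-\frac\eta2\E|T|^2$ and apply the chain rule, taking $T$ first. Then $\mathcal D\le\mathcal D_V+\mathcal D_T$, where
\begin{align*}
\mathcal D_V&=\E\ip V{f(Y')}-\E\Psi(V)-\bmu\,\KL(P_{V|T}\|\gamma)-\mu\,\KL(P_{V|T,\tilde Y}\|N(\E[V|\tilde Y],I)),\\
\mathcal D_T&=\bmu\sqrt a\,\E\ip T{\tilde Y}-\bmu\,\KL(P_T\|\gamma)-\mu\,\KL(P_{T|\tilde Y}\|N(M',I)).
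\end{align*}
Put $\omega=\E|T-\sqrt a\tilde Y|^2$ and $r^2=\E|Y'-T/\sqrt a|^2=n\sigma+\omega/a$.

For $\mathcal D_V$, let $M_1=\E[V|T]$ and $M_2=\E[V|T,\tilde Y]$. Recentering the last Gaussian at $M_2$ can only lower the relative entropy. Hence \eqref{gibbs} gives
\[
\mathcal D_V\le\E\left[\ip{M_2}{f(Y')}-\bmu C_\Psi(M_1)-\tfrac\bmu2|M_1|^2-\mu C_\Psi(M_2)\right].
\]
Let $\Psi$ be $\eta_0$-convex and $f$ be $L$-Lipschitz. Then $\E C_\Psi(M_2)\ge\E C_\Psi(M_1)+\frac{\eta_0}2\E|M_2-M_1|^2$. Since $M_2-M_1$ is orthogonal to $f(T/\sqrt a)$, we also have $\E\ip{M_2-M_1}{f(Y')}\le Lr(\E|M_2-M_1|^2)^{1/2}$. Therefore
\[
\mathcal D_V\le\E\big(C_\Psi+\tfrac\bmu2|\cdot|^2\big)^*(f(Y'))+\frac{L^2r^2}{2\mu\eta_0}.
\]

For $\mathcal D_T$, note that $h(T|\tilde Y)\le\frac n2\log(2\pi\mu)+\mmse(T|\tilde Y)/(2\mu)$ and $\mmse(T|\tilde Y)\le\omega$. So the last term of $\mathcal D_T$ is at most $\frac{n\mu}2\log\mu+\frac\bmu2\omega$. It is also at most zero. Thus
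\[
\mathcal D_T\le\bmu\left[\tfrac a2\E|\tilde Y|^2+h(T)-\tfrac n2\log2\pi\right]+\min\left\{\tfrac{n\mu}2\log\mu,\,-\tfrac\bmu2\omega\right\}.
\]
If $p'$ is the density of $Y'$, then $\nabla^2(-\log p')\preceq I/\tau$. Hence
\[
h(T/\sqrt a)\le-\E\log p'(T/\sqrt a)\le h(Y')+r\sqrt{J(Y')}+r^2/(2\tau).
\]

The error terms total at most $C(r+r^2)$, where $C$ does not depend on $\sigma$ or $\eta$. As $\sigma\to0$ we have $a\to\infty$, and so
\[
\sup_{\omega\ge0}\left[\min\left\{\tfrac{n\mu}2\log\mu,-\tfrac\bmu2\omega\right\}+C(r+r^2)\right]\to\tfrac{n\mu}2\log\mu.
\]
Since $a\sigma\le1$ and $h(\tilde Y)\le h(Y')$, for small $\sigma$ the right side of \eqref{mono} is at most
\[
\E\big(C_\Psi+\tfrac\bmu2|\cdot|^2\big)^*(f(Y'))+\bmu\left[h(Y')-\tfrac n2\log(2\pi e\tau)\right]+\mu\bmu\,[h(Y')-h(Y)]+\tfrac{n\mu}2\log\mu+\epsilon.
\]
Finally, $h(Y')\ge h(Y)$, so we may replace $\mu\bmu$ by $\mu$. This proves \eqref{key} for a minimizer of $\mathcal D(\cdot,0)$, which is smooth and normalized by Step 2.
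\end{IEEEproof}

Applying the lemma to the users in turn gives an inequality that does not need a Gaussian source.

\begin{prop}\label{prop:ent}
Let $S\in\R^m$ and $X\in\R^n$ be square integrable and jointly independent of the channel noises, with $h(S)$ finite. Then for all $\lambda$ and $0\le\delta<N_K$,
\begin{equation}\label{ent}
h(S)-\frac m2\log2\pi-\frac12\sum_k\lambda_k\mmse(S|Y_k)\le h(Y_1)-\frac n2\log(2\pi e\,\mathcal N_\delta).
\end{equation}
\end{prop}

\begin{IEEEproof}
\textbf{Step 1} (the recursion). Fix $\epsilon>0$ and smooth compactly supported $g_k:\R^n\to\R^m$ for $k<K$. We construct a smooth uniformly convex $\Psi_k$ on $\R^{m+(k-1)n}$ and a function $v_k$ of $Y_k$ with values in that space. We pad $g_k$ with zeros as needed.

Start from $\Psi_1=\frac\epsilon2|\cdot|^2$ and $v_1=0$. At stage $k<K$, apply Lemma \ref{lem:key} with
\[
Y=Y_{k+1},\quad Y'=Y_k,\quad\mu=\frac{\Lambda_{k+1}}{\Lambda_k},\quad\Psi=\Psi_k,\quad f=\frac{v_k+\lambda_kg_k}{\Lambda_k}.
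\]
Set $\Psi_{k+1}=\Phi$ and $v_{k+1}=(\E[v_k+\lambda_kg_k|Y_{k+1}],0)$. Gaussian smoothing preserves the regularity required of $f$.

Let $u_k=\E(\Lambda_kC_{\Psi_k})^*(v_k)$. Then $u_1\le0$, because $C_{\Psi_1}\ge0$. Multiply \eqref{key} by $\Lambda_k$ and use $\ip z{g_k}-\frac12|z|^2\le\frac12|g_k|^2$ to get
\[
u_{k+1}\le u_k+\tfrac{\lambda_k}2\E|g_k|^2+\Lambda_kh(Y_k)-\Lambda_{k+1}h(Y_{k+1})-\tfrac{n\lambda_k}2\log(2\pi e\Delta N_k)+\tfrac{n\Lambda_{k+1}}2\log\tfrac{\Lambda_{k+1}}{\Lambda_k}+\epsilon.
\]
We sum these inequalities, using the identity
\begin{equation}\label{abel}
\sum_{k<K}\Lambda_{k+1}\log\frac{\Lambda_{k+1}}{\Lambda_k}=\sum_{k=1}^K\lambda_k\log\Lambda_k.
\end{equation}
The result is
\begin{equation}\label{uK}
u_K\le\frac12\sum_{k<K}\lambda_k\E|g_k|^2+h(Y_1)-\frac n2\log(2\pi e\,\mathcal N_0)-\lambda_KI(X;Y_K)+K\epsilon.
\end{equation}

\textbf{Step 2} (the case $\delta=0$). Pad $S$ with independent standard Gaussian coordinates, which leaves $\kappa=\KL(P_S\|\gamma)$ unchanged. At stage $k$ we have $\Lambda_{k+1}\Psi_{k+1}=\Lambda_k\hat\Psi+\lambda_k(\psi-\hat\Psi)$. The normalization of $\psi$ and the Gibbs principle give $\E(\psi-\hat\Psi)(S)\le\kappa$. By induction,
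\[
\lambda_K\E\Psi_K(S)\le(1-\lambda_K)\kappa+O(\epsilon).
\]
Let $\hat S_k=\E[S|Y_k]$. Applying \eqref{gibbs} to $P_{S|Y_K}$ gives
\[
\E C_{\Psi_K}(\hat S_K)\le\kappa+I(S;Y_K)-\tfrac12\E|\hat S_K|^2+\E\Psi_K(S).
\]
Degradedness and Fenchel's inequality now yield
\begin{align*}
\sum_{k<K}\lambda_k\E\ip S{g_k(Y_k)}=\E\ip{\hat S_K}{v_K}&\le u_K+\lambda_K\E C_{\Psi_K}(\hat S_K)\\
&\le u_K+\kappa+\lambda_KI(X;Y_K)-\tfrac{\lambda_K}2\E|\hat S_K|^2+O(\epsilon).
\end{align*}
Insert \eqref{uK}, let $\epsilon\to0$, and then let $g_k(Y_k)\to\hat S_k$ in $L^2$. We obtain
\[
\frac12\sum_k\lambda_k\E|\hat S_k|^2\le\kappa+h(Y_1)-\frac n2\log(2\pi e\,\mathcal N_0).
\]
This is \eqref{ent}, since $\kappa=\frac12\E|S|^2+\frac m2\log2\pi-h(S)$.

\textbf{Step 3} (the case $\delta>0$). Split off from $Z_K$ an independent component $B\sim N(0,\delta I)$. Regard $X+B$ as the input of a channel with noise variances $N_k-\delta$ and the same outputs. Enlarge the source to $(S,T)$, where
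\[
T=\frac{B+(\delta/\bar N)X}{\sqrt{\delta(1-\delta/\bar N)}}.
\]
Estimate the numerator by $(\delta/\bar N)Y_k$. The error per coordinate has variance $\delta-2\delta^2/\bar N+\delta^2N_k/\bar N^2$, and hence $\sum_k\lambda_k\mmse(T|Y_k)\le n$. Also
\[
h(T|S)\ge h(T|S,X)=\frac n2\log\frac{2\pi e\bar N}{\bar N-\delta}.
\]
Step 2, applied to the enlarged system, now gives \eqref{ent}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:outer}]
Pad the input with zeros so that $n=\lfloor bm\rfloor$. Apply \eqref{ent} to $S/\sqrt L$, where $L=\sum_k\lambda_kD_k+\epsilon$. Since $h(Y_1)\le\frac n2\log(2\pi e(P+N_1))$, we get
\[
-m\log L\le n\log\frac{P+N_1}{\mathcal N_\delta}.
\]
Let $m\to\infty$ and $\epsilon\to0$.
\end{IEEEproof}

We turn to tightness. When $b$ is small, distortions are best measured against the trivial bound on the scale of SNR. Call $d\in\R^K$ an \emph{admissible penalty} if the tuple $D_k=e^{bd_k}D_k^*$ is achievable. At high SNR this means that user $k$ does as well as an optimal point-to-point system with power $e^{-d_k}P$. The trivial bound says only that $d_k\ge0$.

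Along a sequence of parameters $(b,P,N_1,\dots,N_K)$, we say that the admissible penalties \emph{converge} to a closed set $\mathcal R$ if every interior point of $\mathcal R$ is eventually admissible and every point outside $\mathcal R$ is eventually inadmissible. Put $\ell(x)=x-1-\log x$.

\begin{thm}\label{thm:K}
Fix $K\ge2$. Suppose that
\begin{equation}\label{regime}
\frac P{N_1}\to\infty,\qquad\frac{N_k}{N_{k+1}}\to\infty\ \ (k<K),\qquad b\log^2\frac{N_1}{N_K}\to0.
\end{equation}
Then the admissible penalties converge to the set $\mathcal R_K$ of all $d$ for which there are $x_1,\dots,x_{K-1}>0$ and $x_K=0$ with
\begin{equation}\label{region}
d_k\ge x_k+\sum_{j<k}\ell(x_j),\qquad k=1,\dots,K.
\end{equation}
Equivalently, $d\in\mathcal R_K$ if and only if $\sum_k\lambda_kd_k\ge\sum_k\lambda_k\log(1/\Lambda_k)$ for all $\lambda$.
\end{thm}

\begin{IEEEproof}
\textbf{Step 1} (the two descriptions). The set \eqref{region} is convex, upward closed and contained in the nonnegative orthant. It is closed because $\ell$ has compact sublevel sets. Any set with these four properties is the intersection of its supporting half-spaces with positive normals: separate a point from it, and then increase all weights slightly.

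The weighted sum of the right sides of \eqref{region} is $\sum_{k<K}[\lambda_kx_k+\Lambda_{k+1}\ell(x_k)]$. It is least at $x_k=\Lambda_{k+1}/\Lambda_k$, where by \eqref{abel} it equals $\sum_k\lambda_k\log(1/\Lambda_k)$.

\textbf{Step 2} (converse). Suppose that $d$ is admissible along a subsequence. The numbers $b^{-1}\log D_k=d_k+\log(N_k/P)+o(1)$ lie in an interval of length $O(\log(N_1/N_K))$. Hoeffding's lemma and \eqref{regime} give
\[
\frac1b\log\sum_k\lambda_kD_k=\sum_k\lambda_k\left(d_k+\log\frac{N_k}P\right)+o(1).
\]
By Theorem \ref{thm:outer} with $\delta=0$, the left side is at least $\sum_k\lambda_k\log\frac{N_k}{P\Lambda_k}+o(1)$. Hence $d\in\mathcal R_K$.

\textbf{Step 3} (parameters of the code). The code has $K$ layers. Each layer describes the current source residual digitally, sends $n$ coordinates of what remains uncoded, and passes on the rest. The digital index is conveyed by quantizing the signal built so far, as in dirty-paper coding and quantization index modulation \cite{costa,chen}. The codebooks are Poisson processes, as in \cite{ab}.

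Fix $x_1,\dots,x_{K-1}>0$, $x_K=0$ and $\epsilon>0$. Fix $\theta>1$ so large that $\sqrt\theta+2\sqrt{x_k}+5\le e^{\epsilon/4}\sqrt\theta$ for all $k$. Put $w_0=e^{-\epsilon}P$ and $w_k=x_kN_k$. Define $\nu_0=e^{b\epsilon}$ and
\begin{equation}\label{nu}
\left(\frac1b-k+1\right)\log\frac{\nu_{k-1}}{\nu_k}=\log\frac{w_{k-1}}{N_k}-\epsilon,\qquad k=1,\dots,K.
\end{equation}
Let $\rho_k=\sum_{j>k}(\sqrt{w_{j-1}}+\sqrt{\theta N_j})$. Under \eqref{regime}, $\rho_0^2/P\to e^{-\epsilon}$ and $\rho_k^2/N_k\to x_k$ for $k\ge1$. Thus, far enough along the sequence, we have $Kb<1$, $\rho_0^2\le P$ and $2\rho_k\le(2\sqrt{x_k}+1)\sqrt{N_k}$, and the right side of \eqref{nu} exceeds $\theta$.

In Steps 4 and 5 we fix such parameters and let $m\to\infty$, with $n=\lfloor bm\rfloor$ and $m_k=m-kn$. ``Likely'' means with probability tending to one.

\textbf{Step 4} (source layers). Let $r_0=S$. It is likely that $|r_0|^2\le m\nu_0$. Suppose that $r_{k-1}\in\R^{m_{k-1}}$ satisfies $|r_{k-1}|^2\le m_{k-1}\nu_{k-1}$. We find an isometry, specified by an index $j_k$, which maps $r_{k-1}$ to a pair $(s_k,r_k)\in\R^n\times\R^{m_k}$ with
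\begin{equation}\label{cyl}
|s_k|^2\le n\theta\nu_k,\qquad|r_k|^2\le m_k\nu_k.
\end{equation}

Put $R=n\theta+m_k-1$. The lower bound on \eqref{nu} implies $R\nu_k<m_{k-1}\nu_{k-1}$. By Rogers' covering theorem \cite{rogers}, the ball containing $r_{k-1}$ is covered by
\[
e^{o(n)}\left(\frac{m_{k-1}\nu_{k-1}}{R\nu_k}\right)^{m_{k-1}/2}
\]
balls of squared radius $R\nu_k$. Subtract from $r_{k-1}$ the center of one that contains it.

After a Haar-random rotation, the fraction of energy in the first $n$ coordinates has the Beta$(n/2,m_k/2)$ law. If this fraction lies in $[(n\theta-1)/R,\,n\theta/R]$, then \eqref{cyl} holds. By Stirling's formula, this has probability $p=e^{o(n)}\theta^{n/2}(m_{k-1}/R)^{m_{k-1}/2}$. So a list of $\lceil n/p\rceil$ independent rotations likely contains a suitable one. The index $j_k$ names the center and the rotation. By \eqref{nu}, the number of its values is at most
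\begin{equation}\label{count}
e^{o(n)}\left(\frac{e^{-\epsilon}w_{k-1}}{\theta N_k}\right)^{n/2}.
\end{equation}

\textbf{Step 5} (channel layers). For each $k$ and each value of $j_k$, draw an independent homogeneous Poisson process in $\R^n$, with on average $n$ points in a ball of squared radius $nw_{k-1}$. Set $X_0=0$. Let $V_k$ be the point of process $j_k$ nearest to $X_{k-1}$, and put
\[
X_k=V_k+\sqrt{N_k/\nu_k}\,s_k,\qquad X=X_K.
\]
It is likely that $|V_k-X_{k-1}|^2\le nw_{k-1}$ for all $k$. Then $|X-X_k|\le\sqrt n\rho_k$, and in particular $|X|^2\le nP$. If any encoding step fails, the encoder sends zero.

Each user $l\ge k$ decodes $(j_k,V_k)$ by finding the point of layer $k$ nearest to $Y_l$. It is likely that $|Z_l|\le2\sqrt{nN_k}$. A decoding error then requires a point other than $V_k$ within distance
\[
\sqrt n\left(\sqrt{\theta N_k}+2\rho_k+4\sqrt{N_k}\right)\le e^{\epsilon/4}\sqrt{n\theta N_k}
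\]
of $X_k$. Condition on the source, the rotations, the earlier layers and $V_k$. This fixes $X_k$, and the other points of layer $k$ form a Poisson process of at most the original intensity. By \eqref{count}, their expected number in that ball is at most $e^{-n\epsilon/4+o(n)}$. So correct decoding is likely.

User $k$ estimates $s_j$ by $\sqrt{\nu_j/N_j}\,(V_{j+1}-V_j)$ for $j<k$, with squared error at most $nx_j\nu_j$. It estimates $s_k$ by $\sqrt{\nu_k/N_k}\,(Y_k-V_k)$. As $Z_k$ is independent of $X-X_k$, the squared error is likely at most $n\nu_k(1+\rho_k^2/N_k+o(1))$. It estimates $r_k$ by zero, inverts the isometries, and projects onto the ball of squared radius $m\nu_0$.

The projection makes the contribution of the unlikely events vanish. Fixing a realization of the random code with small total failure probability, we achieve
\[
D_k=(1-kb)\nu_k+b\left(1+\frac{\rho_k^2}{N_k}\right)\nu_k+b\sum_{j<k}x_j\nu_j.
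\]

\textbf{Step 6} (the limit). Under \eqref{regime}, equation \eqref{nu} gives $\nu_j/\nu_k\to1$ for $j,k\ge1$, and
\[
\frac1b\log\nu_k=\log\frac{N_k}P-\sum_{j<k}\log x_j+(k+2)\epsilon+o(1).
\]
Also $b^{-1}\log(D_k/\nu_k)\to x_k+\sum_{j<k}(x_j-1)$. Hence
\[
\frac1b\log\frac{D_k}{D_k^*}\to x_k+\sum_{j<k}\ell(x_j)+(k+2)\epsilon.
\]
As $\epsilon$ is arbitrary, every interior point of $\mathcal R_K$ is eventually admissible.
\end{IEEEproof}

\begin{cor}\label{cor:tower}
Let $c_1=1$ and $c_{K+1}=e^{c_K/e}$. Under \eqref{regime}, the least $c$ for which $(c^bD_1^*,\dots,c^bD_K^*)$ is achievable tends to $c_K$. The sequence $c_K$ increases to $e$.
\end{cor}

\begin{rem}
For $K=2,3,4,5$ the penalty $c_K$ is $1.60$, $2.31$, $2.72$ and $2.99$ dB, with $c_2=e^{1/e}$. Separate source and channel coding requires $\sum_k\Delta N_kD_k^{-1/b}\le P+N_1$ \cite{tian}. Under \eqref{regime} this becomes $\sum_ke^{-d_k}\le1$, so its least common penalty is the factor $K$.
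\end{rem}

\begin{IEEEproof}
Take $x_k=\log c_{K-k+1}$. For $k<K$ we have $x_k=e^{x_{k+1}-1}\in(0,1)$, that is, $x_k=x_{k+1}+\ell(x_k)$. Every right side of \eqref{region} then equals $x_1=\log c_K$. By Step 1 above, this point minimizes the weighted sum with weights defined by $\Lambda_{k+1}/\Lambda_k=x_k$. So no smaller constant vector lies in $\mathcal R_K$. Finally, $c\mapsto e^{c/e}$ is increasing and exceeds $c$ except at its fixed point $e$.
\end{IEEEproof}

For two users, Theorem \ref{thm:outer} is asymptotically tight without any separation of the noise variances.

\begin{thm}\label{thm:two}
Let $K=2$, and fix any $N_1>N_2>0$.

(a) Fix $0<b<1$ and $\lambda$, and let $P\to\infty$. If $\lambda_2\Delta N_1\le N_2$, the least achievable value of $\lambda_1D_1+\lambda_2D_2$ is
\[
\big(1+O(P^{-b})\big)\left(\frac{\bar N}{P+N_1}\right)^b.
\]
If $\lambda_2\Delta N_1>N_2$, the ratio of this least value to $(\bar N/(P+N_1))^b$ has upper limit less than one.

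(b) If $b\to0$ and $P^b\to\infty$, the admissible penalties converge to the set of all $d$ such that, for some $\alpha>0$ and $\beta\ge0$,
\begin{equation}\label{two}
d_1\ge\ell(\alpha N_1)+\beta,\qquad d_2\ge\ell(\alpha N_2+\beta).
\end{equation}
\end{thm}

\begin{IEEEproof}
We use the code of Prabhakaran \emph{et al.} \cite{ppr}. It sends $bm$ source samples uncoded with power $q-w$. The other samples are described by a common layer of power $P-q$ and refined for user 2 by a dirty-paper layer of power $w$. For $0\le w\le q\le P$, with $\nu=\big(\frac{q+N_1}{P+N_1}\big)^{b/(1-b)}$, it achieves
\[
D_1=(1-b)\nu+b\frac{w+N_1}{q+N_1},\qquad D_2=(1-b)\nu\left(1+\frac w{N_2}\right)^{-\frac b{1-b}}+b\frac{w+N_2}{q+N_2}.
\]
Choose $q+N_1=\alpha^{b-1}(P+N_1)^b$ and $w=\beta/\alpha$, which is allowed when $P^b$ is large. Then $\nu=(\alpha(P+N_1))^{-b}$, and
\begin{align*}
D_1/\nu&=1-b+b(\alpha N_1+\beta),\\
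D_2/\nu&=(1-b)\left(1+\frac\beta{\alpha N_2}\right)^{-\frac b{1-b}}+b(\alpha N_2+\beta)\big(1+O(P^{-b})\big).
\end{align*}

For (a), the choice $\alpha=1/\bar N$, $\beta=0$ meets the bound of Remark \ref{rem:two} up to the stated factor. At this choice, the $\beta$-derivative of the limit of $(\lambda_1D_1+\lambda_2D_2)/\nu$ is $b(1-\lambda_2\bar N/N_2)$. It is negative exactly when $\lambda_2\Delta N_1>N_2$, which proves the second assertion.

For (b), the penalties of this code tend to the right sides of \eqref{two}. Conversely, as in Step 2 of the proof of Theorem \ref{thm:K}, a vector that is admissible along a subsequence satisfies
\[
\lambda_1d_1+\lambda_2d_2\ge\log\mathcal N_\delta-\lambda_1\log N_1-\lambda_2\log N_2.
\]
If $\lambda_2\Delta N_1\le N_2$, take $\delta$ as in Remark \ref{rem:two}. Equality then holds at the point of \eqref{two} with $\alpha=1/\bar N$ and $\beta=0$. Otherwise take $\delta=0$. Equality then holds for $\alpha=1/\Delta N_1$ and $\beta=\lambda_2-N_2/\Delta N_1$, which gives $d_1=\lambda_2+\log(\Delta N_1/N_1)$ and $d_2=\ell(\lambda_2)$.

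The set \eqref{two} is closed, convex, upward closed and nonnegative, so it is the intersection of these half-spaces.
\end{IEEEproof}

\section{Concluding Remarks}

We have proved an outer bound for $K$-user Gaussian source broadcast that, unlike the bound of \cite{tian}, improves on the trivial one under bandwidth compression at high SNR. In the regime \eqref{regime} it gives the whole region, and the code explains the form of \eqref{region}. To carry digital data to the stronger users, the encoder perturbs the analog signal of user $k$ by $x_k$ times that user's noise power. User $k$ pays $x_k$ for this. Every stronger user is left with an error of relative size $x_k$ in the corresponding $n$ source directions. Such an uneven error wastes rate, and the waste is $\ell(x_k)$. Theorem \ref{thm:outer} shows that no code avoids these costs or shares them among layers.

The outer bound holds for all parameters, but our tightness results are asymptotic, and we have not shown that the bound is nontrivial at every SNR. We also do not claim that $c_K$ is the worst penalty over all channels. Corollary \ref{cor:tower} shows only that no smaller factor can hold for all of them. For two users at fixed $b<1$, the high-SNR boundary remains open for weights with $\lambda_2\Delta N_1>N_2$. We conjecture that the code of \cite{ppr} is asymptotically optimal there as well. Proving this would need a form of \eqref{ent} that improves with the finite ratio $m/n$.

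\end{document}
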